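\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand*{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\res}{\mathtt{res}}
\newcommand{\one}{\bm{1}}

\title{Group-quadratic Regularized Optimal Transport on the Real Line: Universality and a Lower Bound for Newton-type Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport on the real line with the squared distance cost is solved by sorting. We show that it becomes as hard as general linear programming under the group-quadratic regularizer with two source labels. Fix a group parameter $\lambda_1>0$ and a quadratic parameter $\lambda_2\ge0$. A linear feasibility problem with bounded variables and $N$ nonzero coefficients reduces, in nearly linear time and with a polynomial loss of accuracy, to transport between $O(N)$ nonuniformly weighted points in a fixed interval. If $\lambda_2=0$, every nonempty polytope is affinely isomorphic to the solution set of an instance on the line. If $\lambda_2>0$, the reduction also works with uniform weights in the plane. We then prove an unconditional lower bound in an algebraic model where solving a linear system takes one round. In both settings, reaching accuracy $2^{-cn}$ on $n$ points, for a suitable constant $c$, takes $\Omega(\sqrt{n/\log n})$ rounds in the worst case. Without regularization, three rounds suffice on the line. The bound applies to the total iteration count of the semismooth Newton augmented Lagrangian method of Yang, Liang, Chu and Toh, for all parameter sequences, provided that its square roots are evaluated by piecewise rational approximations of polynomial size and its line searches have polynomial length.
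\end{abstract}

\section{Introduction}

Optimal transport (OT) is often used to carry labels from one data set to another. In this application, known as domain adaptation, the plan is regularized by a sum of Euclidean norms, one for each pair of a source label and a target point \cite{courty}, possibly together with a quadratic term \cite{blondel}. We study the version with two labels. An \emph{instance} consists of sources $\bm p_1,\dots,\bm p_m\in\R^d$, targets $\bm q_1,\dots,\bm q_n\in\R^d$, positive probability vectors $\bm\alpha\in\R^m$ and $\bm\beta\in\R^n$, and a partition $I_1\cup I_2$ of the sources by label. The problem is
\begin{equation}\label{eq:ot}
\begin{aligned}
&\min_{X\in\R^{m\times n}}\ F(X):=\langle C,X\rangle+\lambda_1\sum_{G\in\mathcal G}\|\bm x_G\|+\frac{\lambda_2}{2}\|X\|_F^2\\
&\quad\ \mathrm{s.t.}\quad X\one=\bm\alpha,\quad X^\top\one=\bm\beta,\quad X\ge0.
\end{aligned}
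\end{equation}
Here $C_{ij}=\|\bm p_i-\bm q_j\|^2$, the family $\mathcal G$ consists of the $2n$ groups $I_1\times\{j\}$ and $I_2\times\{j\}$, and $\bm x_G$ lists the entries of $X$ in $G$. The parameters $\lambda_1,\lambda_2\ge0$ are fixed. With $F^*$ the optimal value, we call $X\ge0$ a \emph{$\delta$-solution} if
\[
\|X\one-\bm\alpha\|_1+\|X^\top\one-\bm\beta\|_1\le\delta\qquad\text{and}\qquad F(X)\le F^*+\delta .
\]

Several solvers have been designed for \eqref{eq:ot}; see \cite{blondel,courty,ida,lindback}. Our starting point is the corrected inexact proximal augmented Lagrangian method (ciPALM) of Yang, Liang, Chu and Toh \cite{ylct}. Under an error bound, its outer loop converges at a linear rate that can be made arbitrarily fast. Its inner loop is a semismooth Newton ({\sc Ssn}) method with up to quadratic local convergence. In \cite[Section 5.3]{ylct} it is tested on \eqref{eq:ot} with $d=2$, uniform weights and $\lambda_1=\lambda_2\in\{0.1,1\}$. For $500\le n\le3500$, the average number of Newton systems solved after the warm start stays between 36 and 52. A later variant without the correction step also has asymptotic (super)linear convergence under an error bound \cite{ripalm}.

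These results suggest two possible improvements. The first is a global bound on the number of Newton steps that reflects the fast local rates, for example one that is polynomial in $\log n$ and $\log\log(1/\delta)$. The second is a running time nearly linear in $m+n$, which is the size of the input when $d$ is fixed. Both look most plausible for $d=1$, where the unregularized problem is solved by sorting \cite[Section 2.6]{pc}. Moreover, for $\lambda_1=0$ problem \eqref{eq:ot} is a separable convex flow problem, which can be solved to high accuracy in $(mn)^{1+o(1)}$ time without any geometry \cite{chen}.

In this paper we show that, already for $d=1$, the first improvement is impossible in a broad algebraic model, and the second would give a nearly linear time algorithm for linear programming (LP). For any $\lambda_1>0$ and $\lambda_2\ge0$, Theorem \ref{thm:line} encodes an LP with bounded variables and $N$ nonzeros by $O(N)$ weighted points in a fixed interval. The LP solution is read off from the mass that certain targets receive from label 1. For $\lambda_2=0$ the encoding can be made exact, so that every polytope occurs as a solution set (Theorem \ref{thm:univ}). The weights in these instances are far from uniform. For $\lambda_2>0$, Theorem \ref{thm:plane} makes them uniform by using a second dimension, and so covers the model tested in \cite{ylct}. Finally, Theorem \ref{thm:lb} shows, without any complexity assumption, that $\Omega(\sqrt{n/\log n})$ rounds of rational operations and sign tests are needed to reach accuracy $2^{-cn}$. Corollary \ref{cor:cipalm} applies this to the ciPALM, implemented as in Assumption \ref{ass}. These are worst-case statements about high accuracy, and they do not conflict with the experiments in \cite{ylct}.

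The closest results that we know are the reductions of LP to two-commodity flow \cite{dkz,itai} and to three-way transportation problems \cite{do}. There the LP is drawn on a graph or a table whose usable arcs or cells are chosen by the reduction. In \eqref{eq:ot} no arc can be removed or priced separately. On the line, $C$ has rank at most one after subtracting row and column constants. The hardness results for geometric transport problems in \cite{ab,tsk} need the dimension to grow. Our new ingredient is a normal form for LP in which every row of the matrix is the positive part of a parabola with leading coefficient $-1$. Such rows are what the squared distance produces on the line. The counting argument in Section \ref{sec:lb} is a version of Mulmuley's parametric method \cite{mulmuley}. We apply it to an LP built from the sawtooth approximation of the square \cite{yarotsky}, which is related to the folding construction of \cite{btn}.

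Section \ref{sec:caps} develops the normal form. Sections \ref{sec:line} and \ref{sec:plane} realize it on the line and in the plane. Section \ref{sec:lb} proves the lower bound, and Section \ref{sec:conc} lists what remains open. Two auxiliary proofs are in the appendix.

\paragraph{Notation and preliminaries.}
We write $\bm z_+=\max(\bm z,0)$ and $\bm z_-=\max(-\bm z,0)$. These operations, absolute values and inequalities are entrywise, as are the matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Our LP is the problem of finding a point in
\begin{equation}\label{eq:lp}
\mathcal P:=\{\bm y\in[-1,1]^s: A\bm y=\bm b\},
\end{equation}
where $A\in\R^{r\times s}$ has $N\ge2$ nonzeros and no zero row or column, $\sum_k|A_{ik}|\le1$ for all $i$, and $\bm b\in[-1,1]^r$. Any LP with bounded variables reduces to this form by slack variables, scaling and bisection on the objective. Accuracy is measured by
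\[
\res(\bm y):=\max\{\|A\bm y-\bm b\|_\infty,\ \|\bm y\|_\infty-1\}.
\]
Constants may depend on $\lambda_1$ and $\lambda_2$. The symbol $O^*(f)$ denotes a scalar, vector or matrix of norm at most $cN^cf$ for some constant $c$.

\section{A parabolic normal form for linear programs}\label{sec:caps}

In this section we rewrite \eqref{eq:lp} as a system whose rows are positive parts of parabolas. The first step is the standard splitting of long rows. For a row $i$ with nonzeros in columns $k_1,\dots,k_l$, introduce partial sums $S_1,\dots,S_{l-1}\in[-1,1]$ as new variables, and put $S_0=0$ and $S_l=b_i$. Write $S_t=S_{t-1}+A_{ik_t}y_{k_t}$ as
\[
S_{t-1}-S_t+A_{ik_t}y_{k_t}=0\qquad\text{or}\qquad S_t-S_{t-1}+|A_{ik_t}|y_{k_t}=0,
\]
according to the sign of $A_{ik_t}$. Move each constant term to the right and put in its place any variable with coefficient zero. We obtain $s'\le2N$ variables in $[-1,1]$, the first $s$ being the original ones, and equations
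\begin{equation}\label{eq:three}
a_{e1}y_{k(e,1)}-2a_{e2}y_{k(e,2)}+a_{e3}y_{k(e,3)}=b'_e,\qquad e=1,\dots,N.
\end{equation}
Here $a_{e\nu}\in[0,1]$, and each $b'_e$ is $0$ or some $\pm b_i$. Projection onto the first $s$ coordinates is a bijection from the solution set onto $\mathcal P$.

Let $J=4s'+5N$ and call the integers $1,\dots,J$ \emph{sites}. Divide them from left to right into $s'$ \emph{variable blocks} of four sites and $N$ \emph{equation blocks} of five sites. A \emph{cap} is a quadratic polynomial with leading coefficient $-1$. We use caps of two kinds.

\emph{Local caps.} For a block $\{j_0+1,\dots,j_0+l\}$, take
\[
\phi(j)=(j-j_0-\tfrac12)(j_0+l+\tfrac12-j),\qquad \phi(j)+1,\qquad \phi(j)+\tfrac14(j-j_0).
\]
These three caps span the polynomials of degree at most two. They are positive on the block and negative at $j_0$ and $j_0+l+1$, hence at all sites outside the block.

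\emph{Wires.} For each $e$ and each $\nu\in\{1,2,3\}$, let $j_0=4k(e,\nu)$ and let $j_1$ be the first site of equation block $e$. Put $\Delta=j_1-j_0\ge1$, $a=a_{e\nu}$ and $\vartheta=\nu/3$. The wire $(e,\nu)$ is the quadratic polynomial $\phi$ with
\begin{equation}\label{eq:wire}
\big(\phi(j_0),\phi(j_1),\phi(j_1+1)\big)=\mu_{e\nu}\,(a,1+\vartheta,\vartheta),\qquad
\mu_{e\nu}:=\frac{\Delta(\Delta+1)}{\Delta+1+\vartheta-a}.
\end{equation}
The second divided difference of these values is $-1$, so $\phi$ is a cap. Since $2/3\le\mu_{e\nu}<\Delta+1$, we have
\[
\phi(j_0-1)=\mu_{e\nu}a-\mu_{e\nu}\frac{1+\vartheta-a}{\Delta}-(\Delta+1)<0,\qquad
\phi(j_1+2)=\mu_{e\nu}(\vartheta-1)-2<0 .
\]
Thus $\phi$ is positive at $j_0+1,\dots,j_1+1$, nonnegative at $j_0$, and negative at all other sites.

List all caps as $\phi_1,\phi_2,\dots$ and let $\Phi_{ij}=\phi_i(j)_+$. Let $\bm g$ have the entry $\mu_{e1}b'_e$ in the row of wire $(e,1)$, for each $e$, and zeros elsewhere. Let $\bar{\bm t}\in\R^J$ equal $(1,3,3,1)$ on each variable block and $100$ at all other sites. Only $\bm g$ depends on $\bm b$, and $|\bm g|<\Phi\bar{\bm t}$ for every $\bm b\in[-1,1]^r$.

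The local caps make each block invisible to any wire that passes over all of it. Wires can therefore cross freely, which is why one dimension is enough.

\begin{lemma}[\textbf{Normal form}]\label{lem:caps}
For $\bm w\in\R^J$, let $\Pi\bm w=(w_4,w_8,\dots,w_{4s})$.
\begin{itemize}
\item[{\rm(i)}] The map $\Pi$ is a bijection from $\mathcal W:=\{\bm w:\Phi\bm w=\bm g,\ |\bm w|\le\bar{\bm t}\}$ onto $\mathcal P$. Every $\bm w\in\mathcal W$ is orthogonal to the sequences $1$, $j$ and $j^2$.
\item[{\rm(ii)}] If $\bm w\ge-\bar{\bm t}$ and $\|\Phi\bm w-\bm g\|_\infty\le\zeta$, then $\res(\Pi\bm w)=O^*(\zeta)$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Statement (i).} Call $\bm w$ \emph{balanced} if its restriction to each block is orthogonal to $1$, $j$ and $j^2$. This is exactly what the local rows of $\Phi\bm w=\bm g$ require.

On variable block $k$, a balanced vector equals $y_k(-1,3,-3,1)$ with $y_k:=w_{4k}$. On this block, each of the conditions $|\bm w|\le\bar{\bm t}$ and $\bm w\ge-\bar{\bm t}$ is equivalent to $|y_k|\le1$. On equation block $e$, a balanced vector equals
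\[
\xi\,(1,-3,3,-1,0)+(2\xi+\xi')(0,1,-3,3,-1),
\]
where $\xi=w_{j_1}$ and $\xi'=w_{j_1}+w_{j_1+1}$ are free.

The sites strictly between $j_0$ and $j_1$ form whole blocks, on which the row of the wire is a quadratic polynomial. They contribute nothing to that row of $\Phi\bm w$. Write $Y_\nu=a_{e\nu}y_{k(e,\nu)}$. By \eqref{eq:wire}, the three wires of equation $e$ give
\[
Y_1+\xi+\tfrac13\xi'=b'_e,\qquad Y_2+\xi+\tfrac23\xi'=0,\qquad Y_3+\xi+\xi'=0 .
\]
The last two equations say that $\xi=2Y_3-3Y_2$ and $\xi'=3Y_2-3Y_3$. The first then becomes \eqref{eq:three}. If all $|y_k|\le1$, then $|\xi|\le5$ and $|\xi'|\le6$, so $|w_j|\le63$ on the equation block. Hence the bound $|w_j|\le100$ imposes nothing further. This proves (i).

\textbf{Statement (ii).} Let $\bm w'$ be the balanced vector that agrees with $\bm w$ at the last site of each variable block and at the first two sites of each equation block. The local rows of a block form one of two fixed matrices, in which any three columns are independent. Hence $\|\bm w-\bm w'\|_\infty=O(\zeta)$, and so $|w_{4k}|\le1+O(\zeta)$ for $k\le s'$. The entries of $\Phi$ are $O(N^2)$, so $\Phi\bm w'-\bm g=O^*(\zeta)$. Since $\mu_{e\nu}\ge2/3$, combining the three wire equations with weights $(1,-2,1)$ gives \eqref{eq:three} up to $O^*(\zeta)$. Summing along each row of $A$ completes the proof.
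\end{proof}

\section{A reduction to transport on the real line}\label{sec:line}

In this section we realize the normal form as an instance of \eqref{eq:ot} with $d=1$. We first specify what our reductions deliver.

\begin{definition}\label{def:enc}
A class of instances \emph{encodes linear programs} if there is a constant $c$ with the following property. Given \eqref{eq:lp} and $\varepsilon\in(0,1/2]$, one can compute an instance in the class and a number $\varrho>0$, using $O(N\log N)$ arithmetic operations, comparisons and square roots, such that:
\begin{itemize}
\item[{\rm(i)}] $5N\le m,n\le cN$, and $\varrho$ and all coordinates have magnitude at most $(N/\varepsilon)^c$;
\item[{\rm(ii)}] if $\mathcal P\ne\emptyset$ and $X$ is an $(\varepsilon/N)^c$-solution, then $\res(\bm y(X))\le\varepsilon$, where
\[
y_k(X):=\varrho\sum_{i\in I_1}X_{i,4k}-1,\qquad k=1,\dots,s;
\]
\item[{\rm(iii)}] for fixed $A$ and $\varepsilon$, the points and weights are affine functions of $\bm b$, while $m$, $n$, $\varrho$ and the labels do not depend on $\bm b$.
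\end{itemize}
\end{definition}

Dividing $F$ by $\lambda_1$ and all points by $\sqrt{\lambda_1}$, we assume in the constructions that $\lambda_1=1$. For vectors $\bm z$ and $\bm x\ge0$, put $\psi_{\bm z}(\bm x):=\|\bm x\|-\langle\bm z,\bm x\rangle$.

\begin{lemma}\label{lem:gap}
If $\|\bm z_+\|\le1$ and $\bm x\ge0$, then
\[
0\le\langle\bm z_-,\bm x\rangle\le\psi_{\bm z}(\bm x)\qquad\text{and}\qquad
\big\|\bm x-\|\bm x\|\bm z_+\big\|^2\le2\|\bm x\|\,\psi_{\bm z}(\bm x).
\]
Deleting a coordinate with $z_i\le0$ from both vectors does not increase $\psi_{\bm z}(\bm x)$.
\end{lemma}

\begin{proof}
We have $\psi_{\bm z}(\bm x)=(\|\bm x\|-\langle\bm z_+,\bm x\rangle)+\langle\bm z_-,\bm x\rangle$, and both terms are nonnegative. Expanding the square bounds it by $2\|\bm x\|$ times the first term. The last claim is immediate.
\end{proof}

A \emph{score matrix} is a matrix with entries $u_i+v_j-C_{ij}$. Equivalently, its entries are $\pi_i+\ell_j(\bm p_i)$, where $\pi_i$ is an arbitrary \emph{offset} and $\ell_j$ is an affine function with gradient $2\bm q_j$. If $Z+\lambda_2\bar X$ is a score matrix, then on the feasible set
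\begin{equation}\label{eq:excess}
F(X)=\mathrm{const}+\mathcal E(X),\qquad
\mathcal E(X):=\sum_{G\in\mathcal G}\psi_{\bm z_G}(\bm x_G)+\frac{\lambda_2}{2}\|X-\bar X\|_F^2 .
\end{equation}
We will arrange that $\|(\bm z_G)_+\|\le1$ for all $G$. Then every term of $\mathcal E$ is nonnegative, and a small value of $\mathcal E$ forces each $\bm x_G$ to be nearly parallel to $(\bm z_G)_+$.

The next lemma handles infeasible points. It holds for any cost matrix.

\begin{lemma}\label{lem:stab}
Let $\Lambda=1+\|C\|_\infty$ and $0<\delta\le1/2$.
\begin{itemize}
\item[{\rm(i)}] Every $\delta$-solution is within $\ell_1$ distance $2\delta$ of a feasible $O(\Lambda\delta)$-solution.
\item[{\rm(ii)}] Change each entry of $C$ by at most $\delta$, and change $(\bm\alpha,\bm\beta)$ by at most $\delta$ in $\ell_1$, keeping the marginals nonnegative and of equal mass. Then every $\delta$-solution of the new problem is an $O(\Lambda\delta)$-solution of the old one.
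\end{itemize}
\end{lemma}

\begin{proof}
The proof is in Appendix \ref{app}.
\end{proof}

The columns of $\Phi$ have different norms, whereas \eqref{eq:excess} calls for vectors of norm close to one. We correct this by shrinking the caps and adding four sources that dominate every column. Let
\[
h=(\varepsilon/N)^{3K}\qquad\text{and}\qquad\eta=h^7,
\]
where $K$ is a large integer constant. No constant in $O(\cdot)$ or $O^*(\cdot)$ in the error estimates below depends on $K$. Hence any quantity $O^*(h^{1/3})$ is at most $\varepsilon/2$ once $K$ is large.

Put $q_j=hj$. For each cap $\phi_i(j)=-j^2+2c_ij+c_i'$, put $p_i=hc_i$ and $\pi_i=h^2c_i'$. Add four \emph{anchors} with $p_i\in\{\pm\frac1{10},\pm\frac7{10}\}$ and $\pi_i=\frac12$. Let $M=\Theta(N)$ be the total number of indices $i$, and define $H,P\in\R^{M\times J}$ by
\[
H_{ij}=\pi_i+2p_iq_j-q_j^2,\qquad P=H_+ .
\]
The cap rows of $P$ form $h^2\Phi$, and the anchor rows of $H$ are positive. The anchors satisfy $\sum p_i=0$ and $\sum p_i^2=1$. Thus they contribute $4(\frac12-q_j^2)^2+4q_j^2=1+4q_j^4$ to the squared norm of the column $P_j$, and
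\[
\|P_j\|^2=1+h^4E_j,\qquad E_j:=4j^4+\sum_i\Phi_{ij}^2,\qquad \omega_j:=\one^\top P_j=2+O^*(h^2).
\]
Finally, define
\[
v_j=-\frac{h^4E_j}{2\omega_j}-h^7,\qquad \bm\alpha^\pm=P\bar{\bm t}\pm(h^2\bm g;\bm 0),
\]
where the zeros are in the anchor rows. Both $\bm\alpha^+$ and $\bm\alpha^-$ are positive. Since the anchor rows are quadratic in $j$, Lemma \ref{lem:caps}(i) gives
\begin{equation}\label{eq:rows}
P(\bar{\bm t}\pm\bm w)=\bm\alpha^\pm\qquad\text{for all }\bm w\in\mathcal W .
\end{equation}
Each row of $P$ is a quadratic polynomial on a known interval of sites and zero elsewhere. So all $E_j$, $\omega_j$ and $\alpha^\pm_i$ can be computed in $O(N)$ operations by prefix sums, without forming $P$.

\begin{lemma}\label{lem:core}
Let $\bm z_j=H_j+v_j\one+O^*(h^8)$ for $j=1,\dots,J$.
\begin{itemize}
\item[{\rm(i)}] We have $\|(\bm z_j)_+\|\le1$ and $\psi_{\bm z_j}(P_j)=O^*(\eta)$.
\item[{\rm(ii)}] Suppose that $\bm x_1,\dots,\bm x_J\in\R^M_+$ satisfy $\sum_j\psi_{\bm z_j}(\bm x_j)=O^*(\eta)$ and $\sum_j\bm x_j=\bm\alpha^++O^*(h^{7/3})$. Then the vector $\bm y\in\R^s$ with $y_k=\frac12\one^\top\bm x_{4k}-1$ has $\res(\bm y)=O^*(h^{1/3})$.
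\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Statement (i).} Let $\bm e=\bm z_j-H_j$. Then $\|\bm e\|^2=O^*(h^8)$ and
\[
\langle P_j,\bm e\rangle=-\tfrac12h^4E_j-\omega_jh^7+O^*(h^8).
\]
Since $(\bm z_j)_+\le|P_j+\bm e|$, we get $\|(\bm z_j)_+\|^2\le1-2\omega_jh^7+O^*(h^8)\le1$. Using $\langle H_j,P_j\rangle=\|P_j\|^2$ and $\|P_j\|\le\frac12(1+\|P_j\|^2)$, we also get
\[
\psi_{\bm z_j}(P_j)\le\tfrac12(1-\|P_j\|^2)-\langle P_j,\bm e\rangle=\omega_jh^7+O^*(h^8).
\]

\textbf{Statement (ii).} Let $t_j=\|\bm x_j\|$. By nonnegativity, $\sum_jt_j\le\one^\top\sum_j\bm x_j=O^*(1)$. Lemma \ref{lem:gap} and $(\bm z_j)_+=P_j+O^*(h^4)$ give $\bm x_j=t_jP_j+O^*(h^{7/2})$. Hence $P\bm t=\bm\alpha^++O^*(h^{7/3})$. Dividing the cap rows by $h^2$, we see that $\bm w=\bm t-\bar{\bm t}\ge-\bar{\bm t}$ satisfies $\Phi\bm w=\bm g+O^*(h^{1/3})$. Moreover, $y_k=w_{4k}+O^*(h^2)$, because $\bar t_{4k}=1$ and $\omega_{4k}=2+O^*(h^2)$. Now apply Lemma \ref{lem:caps}(ii).
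\end{proof}

In both of our reductions, all coordinates will be $O(h^{-42})$ and $\varrho$ will be $O^*(1/\eta)$. By Lemma \ref{lem:stab}(i), an $h^{100}$-solution then lies within $2h^{100}$ of a matrix $X$ such that
\begin{equation}\label{eq:near}
X\text{ is feasible}\qquad\text{and}\qquad F(X)\le F^*+\eta^2 .
\end{equation}
To verify Definition \ref{def:enc}(ii), it is therefore enough to show that \eqref{eq:near} implies $\res(\bm y(X))=O^*(h^{1/3})$.

\begin{theorem}[\textbf{Linear programs on the line}]\label{thm:line}
For all $\lambda_1>0$ and $\lambda_2\ge0$ there is a constant $R$ such that the instances with $d=1$ and all points in $[-R,R]$ encode linear programs.
\end{theorem}

\begin{proof}
Place two sources at each $p_i$: one with label 1 and mass $\eta\alpha_i^+$, and one with label 2 and mass $\eta\alpha_i^-$. Place a target of mass $2\eta\bar t_j\omega_j$ at each $q_j$. These points lie in $[-1,1]$, and both sides have total mass $2\eta\one^\top P\bar{\bm t}<1$. Give the remaining mass $\alpha_0$ to a source with label 1 and to a target, both indexed by $0$ and placed at $R=3+\lambda_2$. Let $\varrho=1/(2\eta)$. Properties (i) and (iii) of Definition \ref{def:enc} hold by construction.

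Let $\bar X$ have the single nonzero entry $\bar X_{00}=\alpha_0$. Take $u_i=\pi_i+p_i^2\le1$ for both sources at $p_i$, take $v_j\le0$ as above, and take $u_0=v_0=(1+\lambda_2\alpha_0)/2$. Put $Z_{ij}=u_i+v_j-C_{ij}-\lambda_2\bar X_{ij}$. Then $Z_{00}=1$, and every other entry in row $0$ or column $0$ is at most
\[
1+\tfrac12(1+\lambda_2)-(2+\lambda_2)^2\le-1 .
\]
For $j\ge1$, the remaining entries of either label in column $j$ form $\bm z_j=H_j+v_j\one$. By Lemma \ref{lem:core}(i), $\|(\bm z_G)_+\|\le1$ for all $G$.

Suppose that $\mathcal P\neq\emptyset$ and choose $\bm w\in\mathcal W$. Let $X^\circ$ send $\alpha_0$ from source $0$ to target $0$. To target $j\ge1$, let it send $\eta(\bar t_j+w_j)P_j$ from label 1 and $\eta(\bar t_j-w_j)P_j$ from label 2. This plan is feasible by \eqref{eq:rows}, and $\mathcal E(X^\circ)=O^*(\eta^2)$ by Lemma \ref{lem:core}(i).

Now let $X$ satisfy \eqref{eq:near}. Then $\mathcal E(X)\le\mathcal E(X^\circ)+\eta^2=O^*(\eta^2)$. By Lemma \ref{lem:gap}, all entries of $X$ in row $0$ or column $0$, other than $X_{00}$, are $O^*(\eta^2)$. For $j\ge1$, let $\eta\bm x_j\in\R^M_+$ be the entries of label 1 in column $j$, without row $0$. Then $\sum_j\psi_{\bm z_j}(\bm x_j)=O^*(\eta)$, and the row constraints give $\sum_j\bm x_j=\bm\alpha^++O^*(\eta)$. Since $y_k(X)=\frac12\one^\top\bm x_{4k}-1+O^*(\eta)$, Lemma \ref{lem:core}(ii) finishes the proof.
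\end{proof}

When $\lambda_2=0$, a fixed point argument removes all the error terms.

\begin{theorem}[\textbf{Universality on the line}]\label{thm:univ}
Let $\lambda_1>0$ and $\lambda_2=0$. If $\mathcal P$ in \eqref{eq:lp} is nonempty, there is an instance with $d=1$, real data and $m,n=O(N)$ whose set of optimal plans is affinely isomorphic to $\mathcal P$. Consequently, every nonempty polytope is affinely isomorphic to the solution set of an instance on the line.
\end{theorem}

\begin{proof}
For $\bm\tau\in\R^J$, repeat the construction of Section \ref{sec:caps} with the sequence $j^2$ replaced by $j^2-\tau_j$. A cap is now a function $-j^2+\tau_j+2c_ij+c_i'$ on the sites. The local caps are the old ones plus $\bm\tau$. A wire is the cap whose values at $j_0,j_1,j_1+1$ are $\mu_{e\nu}(\bm\tau)(a,1+\vartheta,\vartheta)$, where
\[
\mu_{e\nu}(\bm\tau)=\mu_{e\nu}\big(1-\bm\tau[j_0,j_1,j_1+1]\big)
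\]
and the bracket denotes the second divided difference. This defines $\Phi(\bm\tau)$ and $\bm g(\bm\tau)$, both continuous in $\bm\tau$.

For a small $\rho>0$ and all $\|\bm\tau\|_\infty\le\rho$, continuity gives the following facts.
\begin{itemize}
\item Each cap has the same sign at each site as before. Indeed, the only zero values at $\bm\tau=\bm0$ are those prescribed by $a=0$.
\item Any three columns of the local rows of a block remain independent.
\item On a variable block, the balanced vector with last entry $1$ has no zero entry. We let $\bar{\bm t}(\bm\tau)$ be its absolute value there.
\item On an equation block, a balanced vector with $|\xi|\le5$ and $|\xi'|\le6$ has entries of magnitude at most $100$. We keep $\bar t_j(\bm\tau)=100$ there.
\end{itemize}
The proof of Lemma \ref{lem:caps}(i) therefore applies, with orthogonality to $j^2-\tau_j$ in place of $j^2$. Also $|\bm g(\bm\tau)|<\Phi(\bm\tau)\bar{\bm t}(\bm\tau)$ still holds.

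For $h>0$, define $q_j$, $p_i$, $\pi_i$ and the anchors as before. Put $H_{ij}=\pi_i+2p_iq_j-q_j^2+h^2\tau_j$ and $P=H_+$. For small $h$ the anchor rows are positive, and summing squares gives
\[
\|P_j\|^2=1+4h^2\big(\tau_j+h^2\Theta_j(\bm\tau)\big),\qquad
\Theta_j(\bm\tau):=(\tau_j-j^2)^2+\tfrac14\sum_i\Phi_{ij}(\bm\tau)^2 .
\]
For small $h$, the continuous map $-h^2\Theta$ sends the cube $[-\rho,\rho]^J$ into itself. By Brouwer's theorem it has a fixed point $\bm\tau$, at which $\|P_j\|=1$ for every $j$.

Use this $\bm\tau$ to build the instance in the proof of Theorem \ref{thm:line}, but omit the index $0$ and choose $\eta$ to make the total mass one. Two copies of $H$, one per label, form a score matrix. By Lemma \ref{lem:gap}, $\mathcal E(X)\ge0$, with equality exactly when the two groups of each column $j$ are $\eta t_j^+P_j$ and $\eta t_j^-P_j$ for some $t_j^\pm\ge0$. For such $X$, the column constraints say that $\bm t^\pm=\bar{\bm t}\pm\bm w$ with $|\bm w|\le\bar{\bm t}$. The constraints in the cap rows say that $\Phi\bm w=\bm g$, and they imply those in the anchor rows. Since $\mathcal W\neq\emptyset$, the optimal plans form an injective affine image of $\mathcal W$, which is isomorphic to $\mathcal P$.

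Finally, every polytope is affinely isomorphic to a bounded intersection of an affine subspace with a nonnegative orthant. Scaling and translating puts it in the form \eqref{eq:lp}.
\end{proof}

\begin{remark}[\textbf{Comments on the hypotheses}]
Theorem \ref{thm:univ} fails if $\lambda_2>0$ or if there is only one label. In either case $F$ is strictly convex on the feasible set; for one label this holds because distinct columns with the same positive sum are not parallel. In Theorems \ref{thm:line} and \ref{thm:plane}, Lemma \ref{lem:stab}(ii) allows us to separate coinciding points and to round all data to $O(\log(N/\varepsilon))$ bits, while keeping properties (i) and (ii) of Definition \ref{def:enc}.
\end{remark}

\section{A reduction with uniform weights in the plane}\label{sec:plane}

In this section we remove the weights, so that an instance consists only of points and labels. On the line, the weights stored $\bm b$ and made the quadratic term negligible. We now let auxiliary targets absorb almost all the mass of each source, in such a way that the amount $\eta\alpha_i^+$ is left over.

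\begin{theorem}[\textbf{Linear programs as planar point clouds}]\label{thm:plane}
For all $\lambda_1>0$ and $\lambda_2>0$, the instances with $d=2$, $m=n$ and $\bm\alpha=\bm\beta=\one/n$ encode linear programs.
\end{theorem}

We use the objects $h$, $\eta$, $H$, $P$, $v_j$ and $\bm\alpha^+$ of Lemma \ref{lem:core}. Sort the rows so that $p_1\le\dots\le p_M$. Put $\tilde p_i=p_i+ih^8$ for $i\le M$, and $\tilde p_{M+1}=1$. The sources with label 1 are
\[
U_i=(\tilde p_i,\ h^8\tilde p_i^{\,2}),\qquad i=1,\dots,M+1 .
\]
The sources with label 2 are $J$ copies of $W=(0,1)$ and the points
\[
V_i=\tfrac12(U_i+U_{i+1})-(0,h^{33}),\qquad i=1,\dots,M .
\]
The targets are named $1,\dots,J$, then $U'_1,\dots,U'_{M+1}$, then $V'_1,\dots,V'_M$. Their positions are chosen in Lemma \ref{lem:geom}. Thus $m=n=2M+J+1$. We multiply plans and objective values by $n$. All masses then equal one, and $\lambda_2$ is replaced by $\lambda=\lambda_2/n$.

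Let $\gamma=h^{7/3}$, $\Gamma_i=\alpha_1^++\dots+\alpha_i^+$ and $f_i=\eta\Gamma_i/\gamma$, with $\Gamma_0=f_0=0$. The nonzero entries of $\bar X$ are as follows, where mass from $W$ is shared equally among its copies.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
target & mass from label 1 & mass from label 2\\ \hline
$j\le J$ & none & $1$ from $W$\\
$V_i'$, $i\le M$ & $(1-\gamma)f_i$ from $U_i$, and $\gamma f_i$ from $U_{i+1}$ & $1-f_i$ from $V_i$\\
$U_i'$, $i\le M$ & $1-f_i$ from $U_i$ & $f_i$ from $V_i$\\
$U'_{M+1}$ & $1-\eta\Gamma_M$ from $U_{M+1}$ & $\eta\Gamma_M$ from $W$\\ \hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:geom}
One can compute in $O(N)$ operations target positions of magnitude $O(h^{-42})$, affine in $\bm b$, for which there is a score matrix $Z+\lambda\bar X$ with the following properties.
\begin{itemize}
\item[{\rm(a)}] If $\bar X_{ij}>0$ and $(i,j)\in G$, then $Z_{ij}=\bar X_{ij}/\|\bar{\bm x}_G\|$.
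\item[{\rm(b)}] For $j\le J$, the entries of $Z$ in column $j$ and rows $U_1,\dots,U_M$ form a vector $\bm z_j=H_j+v_j\one+O^*(h^8)$.
\item[{\rm(c)}] All other entries of $Z$ are at most $-1$.
\end{itemize}
\end{lemma}

\begin{proof}
The proof is in Appendix \ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Take $\varrho=n/(2\eta)$, which acts as $1/(2\eta)$ on the rescaled plan. Properties (i) and (iii) of Definition \ref{def:enc} follow from Lemma \ref{lem:geom}. That lemma and Lemma \ref{lem:core}(i) also give $\|(\bm z_G)_+\|\le1$ for all $G$.

Suppose that $\mathcal P\ne\emptyset$ and choose $\bm w\in\mathcal W$. Form $X^\circ$ from $\bar X$ as follows. In each column $j\le J$, put $\eta(\bar t_j+w_j)P_j$ in rows $U_1,\dots,U_M$, and reduce the entries of the copies of $W$ equally so that the column sum stays one. By \eqref{eq:rows}, row $U_i$ with $i\le M$ has sum
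\[
(1-f_i)+(1-\gamma)f_i+\gamma f_{i-1}+\eta\alpha_i^+=1 .
\]
Rows $U_{M+1}$ and $V_i$ have sum one by the table. The rows of $W$ are equal to each other, so their sums are one as well. Thus $X^\circ$ is feasible. Whenever $\bar{\bm x}_G\ne\bm 0$, the vector $\bm x^\circ_G$ is a nonnegative multiple of $\bar{\bm x}_G$, so $\psi_{\bm z_G}(\bm x_G^\circ)=0$. With Lemma \ref{lem:core}(i) and $X^\circ-\bar X=O^*(\eta)$, this gives $\mathcal E(X^\circ)=O^*(\eta^2)$.

Now let $X$ be the rescaling of a plan satisfying \eqref{eq:near}. Then $\mathcal E(X)=O^*(\eta^2)$. By Lemma \ref{lem:gap}, the entries of $X$ of type (c) are $O^*(\eta^2)$. Since $1/\lambda=O^*(1)$, we also have $X-\bar X=O^*(\eta)$.

We need a sharper estimate for one entry of each column $V_i'$. Let $G$ be the group of label 1 in this column. Then $\|\bm x_G\|=\|\bar{\bm x}_G\|+O^*(\eta)=O^*(\eta/\gamma)$, and Lemma \ref{lem:gap} yields
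\[
\bm x_G=\big(\|\bar{\bm x}_G\|+O^*(\eta)\big)\frac{\bar{\bm x}_G}{\|\bar{\bm x}_G\|}+O^*\big(\eta\sqrt{\eta/\gamma}\,\big).
\]
The entry of $\bar{\bm x}_G/\|\bar{\bm x}_G\|$ in row $U_{i+1}$ is $O(\gamma)$, and $\gamma=\sqrt{\eta/\gamma}=h^{7/3}$. Hence
\begin{equation}\label{eq:leak}
X_{U_{i+1},V_i'}=\eta\Gamma_i+O^*(\eta h^{7/3}).
\end{equation}
For $i\le M$, the sources $U_i,V_i$ have the same total mass as the targets $U_i',V_i'$. So the mass that these sources send to other targets equals the mass that these targets receive from other sources. Accounting for the entries of type (c), we get
\[
\sum_{j\le J}X_{U_i,j}+X_{U_i,V'_{i-1}}=X_{U_{i+1},V_i'}+O^*(\eta^2),
\]
where the second term is absent for $i=1$. By \eqref{eq:leak}, the vectors $\bm x_j=\eta^{-1}(X_{U_i,j})_{i\le M}$ satisfy $\sum_j\bm x_j=\bm\alpha^++O^*(h^{7/3})$. They also satisfy $\sum_j\psi_{\bm z_j}(\bm x_j)=O^*(\eta)$. Lemma \ref{lem:core}(ii) finishes the proof as in Theorem \ref{thm:line}.
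\end{proof}

The reductions use only the mass that each target receives from label 1. They therefore apply even to solvers that never write down the whole plan.

\begin{corollary}\label{cor:time}
Consider the class in Theorem \ref{thm:line} or the class in Theorem \ref{thm:plane}, and let $a\ge1$. Suppose that the numbers $\sum_{i\in I_1}X_{ij}$, $j=1,\dots,n$, of some $\delta$-solution can always be computed in $(m+n)^{a}\log^{O(1)}((m+n)\Lambda/\delta)$ operations, where $\Lambda=1+\|C\|_\infty$. Then, in $N^{a}\log^{O(1)}(N/\varepsilon)$ operations, one can either find $\bm y$ with $\res(\bm y)\le\varepsilon$ or correctly report that $\mathcal P$ is empty.
\end{corollary}

\begin{proof}
Solve the encoded instance and test whether $\res(\bm y(X))\le\varepsilon$.
\end{proof}

\section{A lower bound for Newton-type methods}\label{sec:lb}

In this section we prove a bound that does not depend on the complexity of LP. The model charges only for sequential steps. In particular, a linear system of polynomial size is solved in one round of polynomial width by Cramer's rule.

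\begin{definition}\label{def:round}
An \emph{algorithm of width $D$} keeps a state $\bm s$ of at most $D$ real numbers. Initially the state lists the coordinates and weights of the instance. A \emph{round} replaces $\bm s$ by
\[
\big(f_1(\bm s),\dots,f_l(\bm s)\big)/f_0(\bm s),\qquad l\le D,
\]
and reveals the sign ($-$, $0$ or $+$) of every new entry. The $f_i$ are real polynomials of degree at most $D$. They may depend arbitrarily on $m$, $n$, the labels, the target accuracy and all signs revealed so far. The algorithm fails if it divides by zero. Its output is a part of its final state.
\end{definition}

For $d=1$ and $\lambda_1=\lambda_2=0$, three rounds of width $O((m+n)^2)$ give an exact solution. The first compares the points, the second compares the cumulative weights, and the third writes down the monotone plan.

\begin{theorem}[\textbf{Lower bound on the number of rounds}]\label{thm:lb}
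Consider the class in Theorem \ref{thm:line} or the class in Theorem \ref{thm:plane}. There is a constant $c$ such that, for every $k\ge1$, the class contains a family of $2^k+1$ instances with the following properties. They have common labels, common sizes $m,n\in[k,ck]$, and coordinates of magnitude at most $2^{ck}$. Any algorithm of width $D$ with $T\ge1$ rounds returns a $2^{-ck}$-solution for at most $D^{7T^2}$ of them.

In particular, a randomized algorithm that succeeds on each of them with probability at least $1/2$ needs
\[
T\ge\sqrt{\frac{k-1}{7\log_2D}},
\]
which is $\Omega(\sqrt{n/\log n})$ when $D=n^{O(1)}$.
\end{theorem}

\begin{proof}
\textbf{Step 1: an LP whose feasibility oscillates.} Let $\varphi(x)=x(1-x)$, and let $\chi(x)=2\min\{x,1-x\}$ be the tent map. Then $4\varphi=2\chi-\chi^2$. For $\theta\in[0,1]$, consider the following system in variables $x_l,x_l',x_l'',u_l\in[0,1]$:
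\begin{equation}\label{eq:saw}
\begin{gathered}
x_0=\theta,\qquad u_0=\varphi(\theta),\qquad u_k=0,\\
x_l+2x_l'=2x_{l-1},\qquad x_l+2x_l''=2-2x_{l-1},\qquad x_l+u_l=4u_{l-1}\qquad(1\le l\le k).
\end{gathered}
\end{equation}
We claim that it is feasible exactly when $\theta\in2^{-k}\mathbb Z$. These are the values of $\theta$ that $k$ applications of $\chi$ send into $\{0,1\}$. For them, $x_l=\chi(x_{l-1})$ and $u_l=\varphi(x_l)$ give a solution. Conversely, any solution has $x_l\le\chi(x_{l-1})$. The numbers $e_l=u_l-\varphi(x_l)$ then satisfy
\[
e_l=4e_{l-1}+4\varphi(x_{l-1})-(2x_l-x_l^2)\ge4e_{l-1},
\]
with equality only if $x_l=\chi(x_{l-1})$. Since $e_0=0$ and $e_k=-\varphi(x_k)\le0$, equality holds throughout and $x_k\in\{0,1\}$. This proves the claim.

Substitute $(1+y)/2$ for each variable in \eqref{eq:saw} and divide each equation by $3$. We obtain a problem \eqref{eq:lp} with $N=9k+3$ and $s=4k+2$. The matrix $6A$ is integral and independent of $\theta$, and $\bm b(\theta)$ is quadratic in $\theta$.

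Let $\theta$ be an odd multiple of $2^{-k-1}$. Then
\[
\min_{\bm y}\res(\bm y)=\min\{\zeta:\ |6A\bm y-6\bm b(\theta)|\le6\zeta\one,\ |\bm y|\le(1+\zeta)\one\}
\]
is positive and is attained at a vertex. This LP has $4k+3$ variables, integer rows of Euclidean norm less than $8$, and right-hand sides in $4^{-k-1}\mathbb Z$. By Cramer's rule and Hadamard's inequality, its value is at least $4^{-k-1}8^{-4k-3}>\varepsilon:=2^{-30k}$.

\textbf{Step 2: the instances.} Apply Definition \ref{def:enc} to $A$, $\bm b(\theta)$ and $\varepsilon$. For each $\theta\in[0,1]$ we get an instance whose data are polynomials of degree at most two in $\theta$. The family in the theorem consists of those with $\theta\in2^{-k}\mathbb Z$.

Fix an algorithm. Call $\theta\in[0,1]$ \emph{accepted} if the algorithm returns a matrix $X$ with $\res(\bm y(X))\le\varepsilon$. For $c$ large enough, every member of the family that is solved to accuracy $2^{-ck}$ is accepted. By Step 1, no odd multiple of $2^{-k-1}$ is accepted.

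\textbf{Step 3: counting.} Note that $D\ge m+n\ge10N$. After round $t$, we maintain a partition of $[0,1]$ into intervals, possibly single points. On each interval, either the algorithm has failed, or the revealed signs are constant and the state is $(Q_1(\theta),\dots,Q_l(\theta))/Q_0(\theta)$. Here the $Q_i$ are polynomials of degree at most $2D^t$, and $Q_0$ has no zero in the interval. This holds for $t=0$ with one interval.

In round $t$, the algorithm uses the same $f_i$ throughout each current interval. The new polynomials are $Q_0^Df_i(Q_1/Q_0,\dots,Q_l/Q_0)$, of degree at most $2D^t$. Cut the interval at the zeros of those that are not identically zero. This gives at most $4(D+1)D^t+1\le D^{t+2}$ intervals.

After round $T$, acceptance is decided by the signs of $2(r+s)\le D$ further rational functions of $\theta$. They have denominator $Q_0$ and numerators of degree at most $2D^T+2$. Cutting at their zeros multiplies the number of intervals by at most $D^{T+3}$. So acceptance is constant on each of at most
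\[
\prod_{t=1}^{T+1}D^{t+2}=D^{(T+1)(T+6)/2}\le D^{7T^2}
\]
intervals. Between any two solved members of the family lies a value of $\theta$ that is not accepted. Hence they lie in different intervals, which proves the first assertion.

For a randomized algorithm, fix its random choices and then average. This gives $D^{7T^2}\ge2^{k-1}$.
\end{proof}

To apply Theorem \ref{thm:lb} to the ciPALM, we must say how its steps are carried out.

\begin{assumption}\label{ass}
The ciPALM with the {\sc Ssn} subsolver \cite[Algorithms 2 and 3]{ylct}, optionally preceded by the ADMM warm start of \cite{ylct}, is implemented as follows.
\begin{itemize}
\item[{\rm(i)}] Arithmetic is exact, except that square roots and other fractional powers are evaluated by piecewise rational functions with $n^{O(1)}$ pieces of degree $n^{O(1)}$.
\item[{\rm(ii)}] Each line search tries at most $n^{O(1)}$ step sizes.
\item[{\rm(iii)}] The starting point, the penalty and proximal parameters, the tolerances, the choices of generalized Jacobians and any preconditioners are either preassigned or computed in $O(1)$ rounds of width $n^{O(1)}$ per iteration.
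\end{itemize}
\end{assumption}

Condition (i) permits polynomially many correct digits. Indeed, a Taylor polynomial of degree $O(B)$ on each dyadic interval approximates the square root on $[2^{-B},2^B]$ with relative error $2^{-B}$. Condition (iii) puts no bound on the size of the penalty parameters.

\begin{corollary}[\textbf{Lower bound for the ciPALM}]\label{cor:cipalm}
Suppose that Assumption \ref{ass} holds. On some member of each family in Theorem \ref{thm:lb}, the total number of warm-start iterations, outer iterations and Newton steps needed to reach a $2^{-cn}$-solution is $\Omega(\sqrt{n/\log n})$. For a larger constant $c$, the same holds for reaching a ciPALM iterate whose relative optimality residual, as defined in \cite[Section 5]{ylct}, is below $2^{-cn}$.
\end{corollary}

\begin{proof}
On each group, the proximal mapping used by the method is a positive multiple of $(1-\zeta/\|\bm x_+\|)_+\,\bm x_+$, where $\zeta$ is determined by the parameters \cite[Section 4]{ylct}. A constant number of rounds reveals the signs of the entries, the relevant pieces of the square root, and the signs of $\|\bm x_+\|-\zeta$, for all groups at once. After that, the proximal mapping, its generalized Jacobian and the augmented Lagrangian are rational functions. The product of all denominators is a common denominator of degree $n^{O(1)}$.

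A direct linear solve takes one round. Each conjugate gradient iterate solves a linear system on a Krylov subspace, so all these iterates and their residuals can be computed together in $O(1)$ rounds. All trial steps of a line search can also be tested together. Hence each iteration of any of the three kinds takes $O(1)$ rounds of width $n^{O(1)}$.

Apply Theorem \ref{thm:lb} to the method stopped after each of its first $T$ iterations. At most $Tn^{O(T^2)}$ members of the family are solved within $T$ iterations. This proves the first assertion.

For the second, let $X\ge0$ be an iterate with multipliers $\bm u,\bm v$ and residual below $\mathtt{tol}$. Let $X'$ be the image of $X+\bm u\one^\top+\one\bm v^\top-C$ under the exact proximal mapping of the regularizer plus the indicator of the orthant. The definition of the residual gives $\|X-X'\|_F\le(1+\|C\|_F)\,\mathtt{tol}$, and it bounds the Euclidean norm of the marginal violations of $X$ by $3\,\mathtt{tol}$. The optimality condition of the proximal mapping shows that $X'$ exactly solves the problem with cost $C-(X-X')$ and with its own marginals. By Lemma \ref{lem:stab}(ii) and $\Lambda\le2^{O(n)}$, both $X'$ and $X$ are $2^{O(n)}\mathtt{tol}$-solutions. So the first assertion applies.
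\end{proof}

\begin{remark}[\textbf{Comments on global iteration bounds}]
Corollary \ref{cor:cipalm} rules out every bound $O(n^a\log^b(1/\delta))$ with $a,b\ge0$ and $a+b<1/2$ on the total iteration count, even for points in a fixed interval. Large penalty parameters can shorten the outer loop, but the work then moves to the inner loop. Theorem \ref{thm:lb} shows that no other method of polynomial width avoids this.
\end{remark}

\section{Conclusions}\label{sec:conc}

We showed that a group regularizer with two labels lets weighted OT on the real line encode general linear programs with only a constant factor increase in size. Without the quadratic term, its solution sets are arbitrary polytopes. With the quadratic term, uniform weights in the plane also suffice for the encoding. In both settings, algebraic methods of polynomial width need $\Omega(\sqrt{n/\log n})$ rounds to reach exponentially small error.

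Three questions remain. First, we do not know whether uniform weights on the line are enough. Second, we have no matching upper bound on the number of rounds, so the exponent $1/2$ may not be optimal. Third, our instances have tightly clustered points and must be solved to high accuracy. It remains to explain the small iteration counts observed in \cite{ylct} for random points and a fixed tolerance.

\appendix
\section{Missing proofs in Sections \ref{sec:line} and \ref{sec:plane}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
We use the rounding lemma of \cite[Lemma 7]{awr}. It states that, for probability vectors $\bm\alpha,\bm\beta$ and any $X\ge0$, there is a matrix $X'\ge0$ with these marginals such that
\[
\|X-X'\|_1\le2\big(\|X\one-\bm\alpha\|_1+\|X^\top\one-\bm\beta\|_1\big).
\]
Padding with zeros and scaling extend it to rectangular matrices and to marginals of any equal positive mass. On nonnegative matrices of bounded mass, $F$ is $O(\Lambda)$-Lipschitz in $\|\cdot\|_1$. This gives (i).

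For (ii), round an optimal plan of the old problem to the new marginals. This shows that the new optimal value is at most $F^*+O(\Lambda\delta)$. A $\delta$-solution of the new problem violates the old marginals by at most $2\delta$, and its old and new objective values differ by $O(\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
Use the offset $\pi_i$ for $U_i$ with $i\le M$, the offset $-2$ for $U_{M+1}$, the offset $-4$ for each $V_i$, and the offset $0$ for $W$. For each target we construct an affine function $\ell(\xi,\xi')$ on $\R^2$, and we place the target at $\frac12\nabla\ell$.

Condition (a) prescribes the value of $\ell$ at each source with $\bar X_{ij}>0$, namely $\bar X_{ij}/\|\bar{\bm x}_G\|+\lambda\bar X_{ij}$ minus the offset. These values are $O(1)$. They are affine in $\bm b$, because $\bar X$ is affine in $\bm b$ and the directions $\bar{\bm x}_G/\|\bar{\bm x}_G\|$ do not depend on $\bm b$. Each $\ell$ below is an affine function of its prescribed values and takes $O(1)$ operations to compute.

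\textbf{Targets $j\le J$.} Take
\[
\ell(\xi,\xi')=2q_j\xi-q_j^2+v_j+\kappa_j\xi',
\]
with $\kappa_j=O(1)$ chosen to give the prescribed value at $W$. All other sources have second coordinate $O(h^8)$, and $\tilde p_i-p_i=O^*(h^8)$ for $i\le M$. This gives (b). The scores of $U_{M+1}$ and of the $V_i$ are at most $-2+O^*(h)$, which gives (c).

\textbf{Targets $V_i'$.} Define
\[
L_i(\xi,\xi')=\xi'-h^8\big((\tilde p_i+\tilde p_{i+1})\xi-\tilde p_i\tilde p_{i+1}\big).
\]
Then $L_i(U_k)=h^8(\tilde p_k-\tilde p_i)(\tilde p_k-\tilde p_{i+1})$. Consecutive $\tilde p_k$ differ by at least $h^8$, so this value is at least $2h^{24}$ unless $k\in\{i,i+1\}$. It follows that $L_i$ vanishes at $U_i$ and $U_{i+1}$, equals $-h^{33}$ at $V_i$, and is at least $h^{24}/2$ at every other source.

Let $\ell_0$ be the affine function of $\xi$ alone that takes the prescribed values at $U_i$ and $U_{i+1}$. It is $O(h^{-8})$ at every source. Take $\ell=\ell_0-\kappa L_i$, with $\kappa$ chosen to give the prescribed value at $V_i$. That value is at least $5$. The values at $U_i$ and $U_{i+1}$ are at most $4$, because $\lambda f_i\le1$. Hence $h^{-33}\le\kappa=O(h^{-33})$. Every other source therefore has score at most $O(h^{-8})-h^{-9}/2\le-1$.

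\textbf{Targets $U_i'$.} For $i\le M$, let
\[
L_i'(\xi,\xi')=L_i(\xi,\xi')+2h^{33}\,\frac{\xi-\tilde p_i}{\tilde p_{i+1}-\tilde p_i}.
\]
This function vanishes at $U_i$ and $V_i$ and equals $2h^{33}$ at $U_{i+1}$. At every other source it is at least $h^{24}/2-4h^{25}\ge h^{33}$. For $i=M+1$, let $L'_{M+1}(\xi,\xi')=1-\xi'-(1-h^8)\xi$. This function vanishes at $U_{M+1}$ and $W$. It is at least $1/10$ at the other sources, whose first coordinates are below $0.86$.

In both cases, the two locations with prescribed values have first coordinates at least $h^8/2$ apart. Let $\ell_0$ be the affine function of $\xi$ that interpolates these values, and take $\ell=\ell_0-h^{-42}L_i'$. Then (a) holds, and every other source has score at most $O(h^{-8})-h^{-9}\le-1$.

All the gradients are $O(h^{-42})$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ab} J.~M. Altschuler and E.~Boix-Adser\`a. Wasserstein barycenters are NP-hard to compute. \emph{SIAM J. Math. Data Sci.}, 4, 2022. arXiv:2101.01100.

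\bibitem{awr} J.~Altschuler, J.~Weed, and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In \emph{NeurIPS}, 2017.

\bibitem{btn} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26:193--205, 2001.

\bibitem{blondel} M.~Blondel, V.~Seguy, and A.~Rolet. Smooth and sparse optimal transport. In \emph{AISTATS}, 2018. arXiv:1710.06276.

\bibitem{chen} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{FOCS}, 2022. arXiv:2203.00671.

\bibitem{courty} N.~Courty, R.~Flamary, D.~Tuia, and A.~Rakotomamonjy. Optimal transport for domain adaptation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 39:1853--1865, 2017.

\bibitem{do} J.~A. De~Loera and S.~Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.}, 17:806--821, 2006.

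\bibitem{dkz} M.~Ding, R.~Kyng, and P.~Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In \emph{ICALP}, 2022. arXiv:2201.11587.

\bibitem{ida} Y.~Ida, S.~Kanai, K.~Adachi, A.~Kumagai, and Y.~Fujiwara. Fast regularized discrete optimal transport with group-sparse regularizers. arXiv:2303.07597, 2023.

\bibitem{itai} A.~Itai. Two-commodity flow. \emph{J. ACM}, 25:596--611, 1978.

\bibitem{lindback} J.~Lindb\"ack, Z.~Wang, and M.~Johansson. Bringing regularized optimal transport to lightspeed: a splitting method adapted for GPUs. arXiv:2305.18483, 2023.

\bibitem{mulmuley} K.~Mulmuley. Lower bounds in a parallel model without bit operations. \emph{SIAM J. Comput.}, 28:1460--1509, 1999.

\bibitem{pc} G.~Peyr\'e and M.~Cuturi. Computational optimal transport. \emph{Found. Trends Mach. Learn.}, 11:355--607, 2019.

\bibitem{tsk} B.~Ta\c{s}kesen, S.~Shafieezadeh-Abadeh, and D.~Kuhn. Semi-discrete optimal transport: hardness, regularization and numerical solution. arXiv:2103.06263, 2021.

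\bibitem{ylct} L.~Yang, L.~Liang, H.~T.~M. Chu, and K.-C. Toh. A corrected inexact proximal augmented Lagrangian method with a relative error criterion for a class of group-quadratic regularized optimal transport problems. arXiv:2311.01976, 2023.

\bibitem{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem{ripalm} J.~Zhu, L.~Liang, L.~Yang, and K.-C. Toh. ripALM: A relative-type inexact proximal augmented Lagrangian method for linearly constrained convex optimization. arXiv:2411.13267, 2024.

\end{thebibliography}

\end{document}
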